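# Limits to the entrainment of up and down states by partially shared noise in a non-smooth population model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared noise has been proposed as a mechanism for aligning the up and down states of uncoupled neural populations (McCleney and Kilpatrick 2015). We determine how much independent noise this mechanism tolerates in the non-smooth version of their model, which has a Heaviside firing rate, instantaneous activity, and white noise in the adaptation variable. Fix any input that produces oscillations. Let $\sigma$ be the noise amplitude and $\varepsilon$ the fraction of the noise variance that is not shared. For all sufficiently small $\sigma$ and every $\varepsilon\in(0,1]$, the fraction of time that two populations spend in opposite states lies between constant multiples of $1/(\ln(2/\varepsilon)+\sigma/\sqrt\varepsilon)$. As $\sigma,\varepsilon\to0$ at any relative rate, it is asymptotic to $A/(\ln(1/\varepsilon)+B\sigma/\sqrt\varepsilon)$. Here $A$ is an explicit integral and $B$ is determined by an explicit Markov chain. Phase reduction misses the second term, and is asymptotically correct exactly when $\sigma\ll\sqrt\varepsilon\ln(1/\varepsilon)$. At fixed small $\sigma$ the disagreement is of order $\sqrt\varepsilon$, the smallest order that Gaussian isoperimetry allows.

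## 1 Introduction

During slow wave sleep and anesthesia, cortical circuits alternate between an active up state and a quiet down state (Steriade et al. 1993). The transitions can be nearly simultaneous at sites many millimeters apart (Volgushev et al. 2006). McCleney and Kilpatrick (2015) proposed that a shared fluctuating input could produce this alignment without any coupling. They studied a rate model with slow adaptation, and used phase reduction to show that common noise entrains two populations. They also found that the phase difference remains peaked at zero when part of the noise is independent. Since distant circuits never receive identical input, the usefulness of the mechanism depends on how much independent noise it tolerates.

Their entrainment analysis concerns a smooth firing rate. They also introduced a non-smooth limit, in which a population switches when its adaptation reaches a threshold, and used it to compute state durations. Its phase sensitivity function has jumps, as is typical of relaxation oscillators (Izhikevich 2000), and they noted that it falls outside their synchronization argument.

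Existing theory does not cover this case. Teramae and Tanaka (2004) showed that weak common noise synchronizes smooth oscillators, and observed numerically that a discontinuous sensitivity can cause intermittent phase slips. Lyapunov exponents for threshold models have been studied more recently (Dou et al. 2026), but they concern identical inputs. For partially shared noise, the standard tool is the averaged stationary density of Nakao et al. (2007), which also underlies work on correlation transfer (Abouzeid and Ermentrout 2011). That density is derived by sending the noise amplitude to zero at fixed correlation. It gives no error estimate as the correlation approaches one.

Here we analyze the non-smooth model directly. We prove that the fraction $m$ of time spent in opposite states satisfies

$$
m\sim\frac{A}{\ln(1/\varepsilon)+B\sigma/\sqrt\varepsilon}\qquad(\sigma,\varepsilon\to0),
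$$

and we give matching bounds for all $\varepsilon$ when $\sigma$ is small. The logarithm can be guessed by inserting the discontinuous sensitivity into the averaged density. The second term comes from adaptation differences smaller than $\sigma^2$, which averaging does not resolve.

Section 2 defines the model and states the results. Section 3 sets up an exact phase description, and Section 4 estimates the duration of a disagreement. We prove the lower bound in Section 5, the upper bound in Section 6, and the asymptotic formula in Section 7.

## 2 Adapting populations with partially shared noise

**Stochastic hybrid model.** Fix the recurrent excitation $\alpha>0$, the adaptation strength $\phi$, and an input in the oscillatory range $0<I<\phi-\alpha$. Put $a_-=I$ and $a_+=I+\alpha$. Population $i=1,2$ has activity $u_i\in\{0,1\}$ and adaptation $a_i$, with

$$
da_i=(\phi u_i-a_i)\,dt+\sigma\,dW_i,\qquad d\langle W_1,W_2\rangle=(1-\varepsilon)\,dt. \tag{1}
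$$

The $W_i$ are standard Brownian motions. The activity drops to $0$ when $a_i$ reaches $a_+$, and returns to $1$ when $a_i$ reaches $a_-$. This is the hybrid model of Section 5 of McCleney and Kilpatrick (2015), with the noise of their Section 7. Time is measured in units of the adaptation timescale $\tau$, so in their notation $\sigma=\sigma_a\sqrt\tau$ and $\varepsilon=1-\chi_a^2$.

For $\sigma>0$ and $0<\varepsilon\le1$, Harris' theorem (Meyn and Tweedie 2009) gives a unique stationary law, which attracts every initial law. Indeed, $a_1^2+a_2^2$ is a Lyapunov function. By Girsanov's theorem, the pair moves in unit time from any bounded set to a given disc in $\{a_1,a_2>a_+\}$ with probability bounded below. There it is a nondegenerate Ornstein–Uhlenbeck process, so bounded sets are small. We study the stationary probability

$$
m=m(\sigma,\varepsilon)=\mathbb P(u_1\ne u_2).
$$

Throughout, $c$ and $C$ are positive constants that depend only on $(\alpha,\phi,I)$, unless a subscript indicates otherwise.

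**A floor for any mechanism.** We use the following theorem of Borell (1985). Let $f$ be a functional of a Brownian path with values in $[0,1]$. Let $N_1,N_2$ be standard normal variables with correlation $1-\varepsilon$, and choose $b$ so that $\mathbb P(N_1\le b)=\mathbb Ef(W_1)$. Then $\mathbb Ef(W_1)f(W_2)\le\mathbb P(N_1\le b,N_2\le b)$.

Start the populations independently from their one-population stationary law, take $f(W_i)=\mathbb E[u_i(t)\mid W_i]$, and let $t\to\infty$. This gives

$$
m\ge2\,\mathbb P(N_1\le b<N_2)\ge c\sqrt\varepsilon . \tag{2}
$$

The last step only requires $\mathbb P(u_1=1)$ to stay away from $0$ and $1$. For small $\sigma$, this follows from the mean durations found in Section 3.

**The noise-free cycle.** When $\sigma=0$, the up and down states last

$$
T_1=\ln\frac{\phi-a_-}{\phi-a_+},\qquad T_2=\ln\frac{a_+}{a_-}.
$$

Let $(u^0,a^0)$ be the cycle, with period $T=T_1+T_2$ and an up state beginning at time $0$. Its phase sensitivity is $Z=1/(\phi u^0-a^0)$.

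For $j=\pm$, the cycle reaches the threshold $a_j$ at speed $v_j$ and leaves it at speed $w_j$. Set

$$
v_+=\phi-a_+,\quad v_-=a_-,\quad w_j=\phi-v_j,\quad \rho_j=\frac{v_{-j}}{w_j},\quad J_j=\Big(\frac1{v_j}+\frac1{w_j}\Big)^2 .
$$

Thus $\rho_+=e^{-T_2}$ and $\rho_-=e^{-T_1}$, and $J=J_++J_-$ is the sum of the squared jumps of $Z$. Define

$$
\begin{aligned}
\omega(y)&=\frac1T\int_0^T|u^0(t+y)-u^0(t)|\,dt,\\
q_\varepsilon(y)&=\frac1T\int_0^T\big[Z(t+y)^2+Z(t)^2-2(1-\varepsilon)Z(t+y)Z(t)\big]\,dt .
\end{aligned}\tag{3}
$$

Both functions are Lipschitz. Also $q_0\ge c\,\omega$, and $q_0(y)=J|y|/T+O(y^2)$ near zero. Our first constant is

$$
A=\frac J{2T}\int_0^T\frac{\omega(y)}{q_0(y)}\,dy. \tag{4}
$$

For $\alpha=1/2$, $\phi=1$ and $I=1/4$, quadrature gives $A\approx1.08$.

**The gap chain.** The second constant describes adaptation differences of size $\sigma^2\xi$. Let $\mathcal P$ be the Markov kernel on $\{\pm\}\times(0,\infty)$ given by

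$$
(j,\xi)\longmapsto\big(-j,\ \rho_j|\xi-\phi\mathcal T_*|\big), \tag{5}
$$

where $\mathcal T_*$ is the time at which a standard Brownian motion with drift $v_j$ first reaches $\xi$. This time has density $\xi(2\pi t^3)^{-1/2}e^{-(\xi-v_jt)^2/2t}$.

Put $\hat{\mathcal P}g=\xi^{-1}\mathcal P(\xi g)$. Suppose $g$ is continuous up to $\xi=0$ and $f=\xi g$ is Lipschitz. Subtracting $f(-j,\rho_j\xi)$ under the integral and using dominated convergence gives

$$
\hat{\mathcal P}g(j,0+)=\rho_jg(-j,0)+\rho_j\phi\int_0^\infty g(-j,\rho_j\phi t)\,\frac{e^{-v_j^2t/2}}{\sqrt{2\pi t}}\,dt. \tag{6}
$$

Hence $\hat{\mathcal P}$ extends to a kernel on $\{\pm\}\times[0,\infty)$ that preserves bounded continuous functions.

Let $\ell(j,\xi)=\xi/v_j$ and $\hat\ell(j,\xi)=1/v_j$. The next value of $\ell$ is the absolute value of $(\phi\mathcal T_*-\xi)/w_j$, a variable with mean $\ell$ and variance at most $C\xi$. Therefore $\hat{\mathcal P}\hat\ell\ge\hat\ell$, and we may define

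$$
h_j=\lim_{n\to\infty}\hat{\mathcal P}^n\hat\ell(j,0),\qquad H=\sum_{j=\pm}(1-\rho_j)h_{-j},\qquad B=\sqrt{\frac\pi8}\,\frac JH. \tag{7}
$$

The limit is increasing, so $H\ge\sum_j(1/v_j-1/w_j)>0$.

**Main results.** Write $G=\ln(2/\varepsilon)+\sigma/\sqrt\varepsilon$.

**Theorem 1.** *There are $\sigma_0,c,C>0$, depending only on $(\alpha,\phi,I)$, such that*

$$
\frac cG\le m(\sigma,\varepsilon)\le\frac CG\qquad\text{for all }0<\sigma\le\sigma_0,\quad 0<\varepsilon\le1 .
$$

**Theorem 2.** *We have $0<B<\infty$. As $(\sigma,\varepsilon)\to(0,0)$ in any manner,*

$$
m(\sigma,\varepsilon)=\frac{A+o(1)}{\ln(1/\varepsilon)+B\sigma/\sqrt\varepsilon}.
$$

For comparison, the averaged Fokker–Planck equation has stationary density proportional to $1/q_\varepsilon$. It predicts the disagreement

$$
m_{\rm ph}=\int_0^T\frac{\omega}{q_\varepsilon}\,dy\Big/\int_0^T\frac{dy}{q_\varepsilon}.
$$

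Since $q_\varepsilon=(1-\varepsilon)q_0+\varepsilon q_1$ and $q_1$ is a positive constant, $m_{\rm ph}\sim A/\ln(1/\varepsilon)$. Theorem 2 therefore gives the exact range in which this prediction holds.

**Corollary.** *As $(\sigma,\varepsilon)\to(0,0)$, we have $m/m_{\rm ph}\to1$ if and only if $\sigma=o(\sqrt\varepsilon\ln(1/\varepsilon))$.*

## 3 An exact phase description

From now on the pair is stationary and $\sigma\le\sigma_0\le1$. We will decrease $\sigma_0$ finitely many times. Put

$$
\nu=\sigma\sqrt{2\varepsilon},\qquad v_*=\min_jv_j,\qquad t_0=\tfrac14\min(T_1,T_2),\qquad \bar x=\alpha+v_*t_0 .
$$

We use the mean-return-time phase of Schwabedal and Pikovsky (2013) and Cao et al. (2020), which is explicit here. Let

$$
\zeta(v)=\int_0^\infty e^{-vs-\sigma^2s^2/4}\,ds,\qquad z(u,a)=(2u-1)\,\zeta(|\phi u-a|).
$$

The function $\zeta$ is bounded below on bounded sets. For $v\ge v_*$, integration by parts gives

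$$
v\zeta-\tfrac{\sigma^2}2\zeta'=1,\qquad 0\le-\zeta'\le\zeta/v\le v^{-2},\qquad\zeta=1/v+O(\sigma^2). \tag{8}
$$

Let $\bar T_1$ and $\bar T_2$ be the integrals of $|z(1,\cdot)|$ and $|z(0,\cdot)|$ over $[a_-,a_+]$, and let $\bar T=\bar T_1+\bar T_2$. Then $\bar T_i=T_i+O(\sigma^2)\ge3t_0$. Define the phase modulo $\bar T$ by

$$
\theta(1,a)=\int_{a_-}^az(1,b)\,db,\qquad\theta(0,a)=\bar T_1+\int_{a_+}^az(0,b)\,db .
$$

The phase is continuous across switches. By (8) and Itô's formula, its lift to $\mathbb R$ satisfies

$$
d\theta_i=dt+\sigma z_i\,dW_i,\qquad z_i=z(u_i,a_i). \tag{9}
$$

By optional stopping, the mean time to the next switch equals the phase still to be covered, and its variance is at most $C\sigma^2$ times that mean. In particular, $\bar T_1$ and $\bar T_2$ are the mean state durations.

The phase difference $\psi=\theta_1-\theta_2$ is a martingale with $d\langle\psi\rangle=\sigma^2Q\,dt$, where

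$$
Q=(1-\varepsilon)(z_1-z_2)^2+\varepsilon(z_1^2+z_2^2)\le C. \tag{10}
$$

Write $\kappa=\mathbb EQ$, and let $\|\psi\|$ be the distance from $\psi$ to $\bar T\mathbb Z$.

**Lemma 1.** *For every $\bar T$-periodic Borel function $F\ge0$,*

$$
\mathbb E[F(\psi)Q]=\frac\kappa{\bar T}\int_0^{\bar T}F .
$$

*Proof.* It suffices to treat continuous $F$. Choose a periodic $V$ such that $V''$ is $F$ minus its average. Itô's formula and stationarity give $\mathbb E[V''(\psi)Q]=0$. ∎

The adaptation difference $D=a_1-a_2$ satisfies

$$
dD=[\phi(u_1-u_2)-D]\,dt+\nu\,dW_0,\qquad (u_1-u_2)D\le\alpha|u_1-u_2|, \tag{11}
$$

where $W_0$ is a standard Brownian motion. The inequality holds because $a_i\le a_+$ in the up state and $a_i\ge a_-$ in the down state.

**Lemma 2.**

(a) *The variable $\sup_{[0,1]}|D|$ has bounded moments, and exceeds $\bar x$ with probability at most $Ce^{-c/\nu^2}$.*

(b) *If $u_1=u_2$, then $\|\psi\|\le|D|/\min_i|\phi u_i-a_i|$ and $Q\le C(D^2+\varepsilon)$. If also $|D|\le\bar x$, then $Q\le C(\|\psi\|^2+\varepsilon)$.*

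(c) *If $u_1\ne u_2$ and $|D|\le\bar x$, then $|a_i|\le C$ and $Q\ge c$.*

(d) *We have $c\kappa\le m\le C\kappa$ and $\mathbb ED^2\le C\kappa$.*

*Proof.* (a) Write $D=\Xi+\Gamma$, where $\Xi(t)=\nu\int_{-\infty}^te^{s-t}dW_0(s)$. Then $\Gamma'=\phi(u_1-u_2)-\Gamma$ and $|\Gamma|\le\phi$, which gives the moment bounds.

Put $\eta=(\bar x-\alpha)/2$. Except with probability $Ce^{-c/\nu^2}$, we have $|\Xi|\le\eta$ on $[-\ln(\phi/\alpha),1]$. On that event, $|\Gamma|>\alpha+\eta$ implies $|D|>\alpha$, and then (11) gives $|\Gamma|'\le-|\Gamma|$. Hence $|\Gamma|\le\alpha+\eta$ and $|D|\le\bar x$ on $[0,1]$.

(b) Here $\psi\equiv\int_{a_2}^{a_1}z$ modulo $\bar T$, and (8) gives $|z_1-z_2|\le C|\int_{a_2}^{a_1}z|$. The first two claims follow. If $|D|\le\bar x$, the monotonicity of $\zeta$ gives

$$
\Big|\int_{a_2}^{a_1}z\Big|\le\max_i\bar T_i+t_0\le\bar T-2t_0 .
$$

The absolute value of the integral is therefore at most $C\|\psi\|$.

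(c) One adaptation variable is at most $a_+$ and the other is at least $a_-$, so both are bounded. Since $z_1z_2<0$, we have $Q\ge z_1^2\ge c$.

(d) By (11), stationarity and (2), $\mathbb ED^2\le\phi\alpha m+\nu^2/2\le Cm$. Hence $\kappa\le C(m+\mathbb ED^2+\varepsilon)\le Cm$. Conversely, (a), (c) and (2) give $m\le C\kappa+C\nu^2\le C\kappa+C\sigma^2m$. The last term is absorbed when $\sigma_0$ is small. ∎

By (2) and Lemma 2(d), $e^{-c/\nu^2}\le C\nu^4\le C\sigma^4\kappa$. Lemmas 1 and 2 therefore give

$$
\mathbb P(u_1\ne u_2,\ \|\psi\|\le r)\le Cr\kappa\qquad(r\ge\sigma^2). \tag{12}
$$

## 4 The duration of a disagreement

The populations never switch simultaneously, because $(a_1,a_2)$ is locally equivalent in law to a nondegenerate planar Brownian motion. Each switch therefore starts or ends a disagreement.

A *round* runs from the start of one disagreement to the start of the next. The population whose switch starts the round is the *leader*, which we label $1$. The other is the *follower*. The round has *type* $j$ if the switch occurs at $a_j$, and its *gap* $X$ is the initial value of $|D|$.

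Measure time from the start of the round. Let $S$ be the end of the disagreement and $U$ the end of the round. Let $(j',X')$ describe the next round. A *slip* occurs if the leader ends the disagreement by switching again. Without a slip, $j'=-j$.

Write $\mathbb E_x$ for expectation given a gap $x$ and either type. Write $\mathbb E^\circ$ for the stationary average over rounds, that is, the Palm expectation (Baccelli and Brémaud 2003). Under $\mathbb P^\circ$, the pairs $(j,X)$ and $(j',X')$ have the same law. Rounds occur at rate $2/\bar T$, so every symmetric function $g\ge0$ of the two populations satisfies

$$
\mathbb Eg=\frac2{\bar T}\,\mathbb E^\circ\!\int_0^Ug\,dt. \tag{13}
$$

A complete up or down state has bounded moments, by comparison with Brownian motion of drift $v_*$. It is shorter than $t_0$ with probability at most $C\sigma^2$. Thus the number of switches in $[0,1]$ has bounded moments. Lemma 2(a) and Hölder's inequality give

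$$
\mathbb E^\circ[1+X^2;\,X>\bar x]\le Ce^{-c/\nu^2}. \tag{14}
$$

In each round, lift $\psi$ so that $\psi(0)=y:=\int_{v_j}^{v_j+x}\zeta$. This is the follower's mean time to switch. For $x\le\bar x$,

$$
y=x/v_j+O\big(x(x+\sigma^2)\big),\qquad y\le\bar T-2t_0,\qquad cx\le\|y\|\le Cx. \tag{15}
$$

Choose the signs of $D$ and $W_0$ so that $D(0)=x$. The drift of $D$ is then $-\phi-D$ until time $S$, and $-D$ afterwards. For $S\le t\le U$,

$$
D(t)=e^{S-t}Y+N(t),\qquad Y=(x+\phi)e^{-S}-\phi,\qquad N(t)=\nu\int_0^te^{s-t}dW_0(s). \tag{16}
$$

Put $\hat X=e^{S-U}|Y|$ and $\Delta=\sup_{t\le U}|N(t)|$. Then

$$
\hat X\le xe^{-U}+\phi S,\qquad |X'-\hat X|\le\Delta .
$$

The time $U$ lies between the minimum and the sum of the two state durations that begin at $0$ and at $S$. Also $\Delta\le2\nu\sup_{t\le U}|W_0(t)-W_0(0)|$. Using the Burkholder–Davis–Gundy (BDG) inequality, we obtain for every $x$

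$$
\mathbb E_xU^k\le C_k,\qquad\mathbb P_x(U<t_0)\le C\sigma^2,\qquad\mathbb E_x\Delta^k\le C_k\nu^k. \tag{17}
$$

Let $W$ be the follower's noise, oriented toward $a_j$ and started at zero. Let $\mathcal T$ be the time at which $v_jt+\sigma W(t)$ reaches $x$. By scaling, $\mathcal T/\sigma^2$ is distributed as $\mathcal T_*$ in (5) with $\xi=x/\sigma^2$. Finally, let

$$
M=\max_i\sup_{t\le S}|\theta_i(t)-\theta_i(0)-t| .
$$

**Lemma 3.** *For every $x>0$ and integer $k\ge1$,*

$$
S\le\mathcal T,\qquad\mathbb E_x\mathcal T^k\le C_kx(x+\sigma^2)^{k-1},\qquad\mathbb P_x(\mathcal T>t)\le\frac x{\sigma\sqrt t}.
$$

*For $x\le\bar x$ and $r>0$, the following also hold.*

(a) $\mathbb E_xM^8\le C\sigma^8x(x+\sigma^2)^3$ *and* $\mathbb E_x[S;M>r]\le C\sigma^4x(x+\sigma^2)^2/r^4$.

(b) $\mathbb P_x(\text{slip})\le Cx(x+\sigma^2)^3$.

(c) $\mathbb E_x(\mathcal T-S)+\mathbb E_x|Y-(x-\phi\mathcal T)|\le Cx(x+\sigma^2)$ *and* $\mathbb E_xS\ge cx$.

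(d) $\mathbb E_x|\psi(U)-y|^2\le C\sigma^2(x+\varepsilon)$ *and* $\mathbb E_x|\psi(U)-y|^4\le C\sigma^4(x+\sigma^2+\varepsilon)^2$.

*Proof.* The follower drifts toward $a_j$ at speed at least $v_j$. Its switching time $S_f$ therefore satisfies $S\le S_f\le\mathcal T$. The $k$th cumulant of $\mathcal T$ is a constant times $x\sigma^{2k-2}$, which gives the moments. The tail bound follows by dropping the drift and applying the reflection principle.

(a) BDG gives $\mathbb E_xM^8\le C\sigma^8\mathbb E_xS^4$. The second bound follows from the Cauchy–Schwarz and Markov inequalities.

(b) A slip requires $S+M\ge3t_0$. Use the bounds on $\mathbb E_xS^4$ and $\mathbb E_xM^8$.

(c) We have $\mathbb E_x(\mathcal T-S_f)=x/v_j-y$ and $\mathbb E_x(S_f-S)\le\mathbb E_x[\mathcal T;\text{slip}]$. These are controlled by (15), and by (b) with Cauchy–Schwarz. Also $|Y-(x-\phi S)|\le xS+\phi S^2$. This proves the first bound, which implies the second for $x$ below a small constant. For the remaining $x$, use $S+M\ge\min(y,3t_0)\ge c$ and $\mathbb E_xM\le C\sigma$.

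(d) Since $Y$ is bounded and $|Y|\le x+\phi S$, Lemma 2(b) and (16) give

$$
\int_0^UQ\,dt\le C\big[x+S+U(\Delta^2+\varepsilon)\big].
$$

Apply (17) and BDG. ∎

## 5 Impact of independent noise: the lower bound

We show that no range of gaps can carry much probability unless $\kappa$ is large. Since the total probability is one, this bounds $\kappa$ from below.

**Lemma 4.** *For $r\ge\sigma^2$, we have $\mathbb E^\circ[X;X\le r]\le Cr\kappa$.*

*Proof.* Let $x\le\min(r,\bar x)$. By Lemma 3(a,c), a sufficiently large constant $L$ gives $\mathbb E_x[S;M\le Lr]\ge cx$. On the event $M\le Lr$, we have $\|\psi\|\le Cr$ throughout the disagreement. Now apply (13) and (12), and use (14) for $X>\bar x$. ∎

Summing over dyadic ranges of $X$ yields

$$
\begin{aligned}
\mathbb P^\circ(s<X\le r)&\le C\kappa\big[\sigma^2/s+1+\ln(r/s)\big]&&(0<s\le r),\\
\mathbb E^\circ[X^{-1};X>r]&\le C\kappa/r&&(r\ge\sigma^2).
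\end{aligned}\tag{18}
$$

The term $\sigma^2/s$ comes from Markov's inequality on the range $s<X\le\sigma^2$. The smallest gaps are controlled by the independent noise.

**Lemma 5.** *For $r\ge\nu+\varepsilon$,*

$$
\mathbb P^\circ(X\le r)\le C\kappa\big[1+\sigma/\sqrt\varepsilon+\ln(r/\varepsilon)\big]+C\sigma^2. \tag{19}
$$

*Proof.* Put $s=\nu+\varepsilon$. By (18), it suffices to show that

$$
\mathbb P^\circ(X\le s)\le C\kappa s/\varepsilon+C\sigma^2 .
$$

For a large constant $L$ and every $x\le s$, the event $\{S\le Ls,\ \Delta\le Ls,\ U\ge t_0\}$ has $\mathbb P_x$-probability at least $1/2$. If $Ls>t_0/2$, then $\varepsilon\ge c$, so $\kappa\ge c$ and there is nothing to prove.

Otherwise, on this event the populations agree for a time at least $t_0/2$. During that time $\|\psi\|\le C|D|\le Cs$, by (16). Thus (13) gives

$$
\mathbb P^\circ(X\le s)\le C\,\mathbb P(\|\psi\|\le Cs).
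$$

By (10), $Q\ge c\varepsilon$ whenever $|a_1|\le\phi+1$. That condition fails with probability at most $\sigma^2$, because $a_1$ lies within $\phi$ of a centered Gaussian variable of variance $\sigma^2/2$. Lemma 1 now gives $\mathbb P(\|\psi\|\le Cs)\le C\kappa s/\varepsilon+\sigma^2$. ∎

Take $r=\bar x+3$ in (19). For small $\sigma_0$, (14) gives $1/2\le C\kappa G$. Together with Lemma 2(d), this proves the lower bound in Theorem 1.

## 6 Entrainment by common noise: the upper bound

We obtain the two terms of $G$ separately.

**Lemma 6.** *We have $\kappa\ln\big(1+1/(\sigma^2+\varepsilon)\big)\le C$.*

*Proof.* Let $r\ge\sigma^2+\varepsilon$ and $F=1/(\|\psi\|+r)$. We show that $\mathbb E[FQ]\le C$. The claim then follows from Lemma 1 with $r=\sigma^2+\varepsilon$.

States with $|D|>\bar x$ and rounds with $X>\bar x$ contribute at most $Ce^{-c/\nu^2}/r\le C\sigma^2$. By Lemma 2(b), the remaining agreement states contribute at most $C(\mathbb E\|\psi\|+\varepsilon/r)$.

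For a disagreement with $x\le\bar x$ and any $\gamma>0$, Lemma 3(a) gives

$$
r^{-1}\,\mathbb E_x[S;\,M>\gamma(x+r)]\le C\sigma^4/(\gamma^4r^2). \tag{20}
$$

Take $\gamma$ to be a small constant. On the event $M\le\gamma(x+r)$, (15) gives $F\le C/(x+r)$ on $[0,S]$. Since $\mathbb E_xS\le Cx$, it follows that $\mathbb E_x\int_0^SFQ\,dt\le C$. Apply (13). ∎

When $x\ll\sigma^2$, the follower usually crosses the threshold in a time of order $x^2/\sigma^2$. This is too short to alter the gap appreciably, so the gap contracts during the round. The next lemma makes this precise.

**Lemma 7.** *For each $K\ge1$ there are $\sigma_K,C_K>0$ such that, for $\sigma\le\sigma_K$,*

$$
\mathbb E^\circ[X;X\le K\sigma^2]\le C_K\nu .
$$

*Proof.* Put $\rho=(1+e^{-t_0})/2$. By (17), $\mathbb E_xe^{-U}\le\rho$. Fix $\delta\in(0,1)$ with $\rho+2\sqrt{\phi\delta}<1$, and let $V(x)=\min(x,\delta\sigma^2)$. The tail bound in Lemma 3 gives

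$$
\mathbb E_xV(\hat X)\le\rho x+\mathbb E_x\min(\phi S,\delta\sigma^2)\le(\rho+2\sqrt{\phi\delta})\,x .
$$

This is a strict contraction of $V$ for $x\le\delta\sigma^2$.

Now let $\delta\le x/\sigma^2\le K$. The density of $\mathcal T_*$ is positive and continuous, so $\mathbb P_x(|x-\phi\mathcal T|\le\delta\sigma^2/4)\ge2c_K$. For small $\sigma$, Lemma 3(c) then gives $\mathbb P_x(\hat X\le\delta\sigma^2/2)\ge c_K$.

For $x>K\sigma^2$, the function $V$ is at its maximum. Hence, for every $x$,

$$
V(x)-\mathbb E_xV(\hat X)\ge c_K'\,x\,\mathbf 1\{x\le K\sigma^2\}.
$$

Average this over rounds, and use $\mathbb E^\circ V(X)=\mathbb E^\circ V(X')\le\mathbb E^\circ V(\hat X)+C\nu$. ∎

The same argument applies to the chain (5), since $\rho_j\le\rho$. It shows that $V_1=\min(\xi,\delta)$ satisfies $\mathcal PV_1<V_1$ at every $\xi>0$.

**Lemma 8.** *Suppose $\nu\le\sigma^2$. For each $K\ge1$ and all sufficiently small $\sigma$,*

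$$
\frac{\sigma^2\kappa}2=\mathbb E^\circ\big[\ell(j',X')-\ell(j,X);\,X\le K\sigma^2\big]+O(\sigma^2\kappa/K)+O_K(\sigma^2\nu). \tag{21}
$$

*The constant in the first error term does not depend on $K$.*

*Proof.* Define

$$
\Omega(s)=\|s\|-\|s\|^2/\bar T-s+s^2/\bar T .
$$

Then $\Omega(s)=|s|-s$ on $[-\bar T,\bar T]$, and $\Omega(s)=|s|-s+O(s^2)$ on $\mathbb R$. Under $\mathbb P^\circ$, $\|\psi\|$ has the same law at both ends of a round. The martingale property and (13) therefore give

$$
\mathbb E^\circ[\Omega(\psi(U))-\Omega(y)]=\frac{\sigma^2}{\bar T}\,\mathbb E^\circ\!\int_0^UQ\,dt=\frac{\sigma^2\kappa}2 .
$$

By (14), rounds with $X>\bar x$ contribute $O(\nu^2)=O(\sigma^2\nu)$. In all other rounds, $\Omega(y)=0$.

Suppose $K\sigma^2<x\le\bar x$. By (15), $y$ is at distance at least $cx$ from the ends of $[0,\bar T]$, so $|\Omega(\psi(U))|\le C|\psi(U)-y|^4/x^3$. Since $\varepsilon\le\sigma^2\le x$, Lemma 3(d) bounds the mean by $C\sigma^4/x$. By (18), these rounds contribute $O(\sigma^2\kappa/K)$.

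Suppose $x\le K\sigma^2$. Without a slip,

$$
|\psi(U)|=\int_{v_{j'}}^{v_{j'}+X'}\zeta=\ell(j',X')+O\big(X'(X'+\sigma^2)\big).
$$

With a slip, $|\psi(U)|\le\bar T+CX'$. Lemma 3 and (17) give

$$
\mathbb E_xX'\le C(x+\nu),\qquad \mathbb E_x\big[X'^2+\psi(U)^2\big]+\mathbb P_x(\text{slip})\le C_K\sigma^2(x+\nu).
$$

Using $\mathbb E_x\psi(U)=y$ and (15), we conclude that

$$
\mathbb E_x\Omega(\psi(U))=\mathbb E_x\ell(j',X')-\ell(j,x)+O_K\big(\sigma^2(x+\nu)\big).
$$

Lemma 7 bounds the average of the error. ∎

*Proof of the upper bound in Theorem 1.* If $\nu>\sigma^2$, then $\sigma^2<2\varepsilon$, and Lemma 6 gives $\kappa G\le C$.

If $\nu\le\sigma^2$, fix $K$ so large that the first error in (21) is at most $\sigma^2\kappa/4$. The expectation in (21) is at most $C_K\nu$, by Lemma 7 and $\mathbb E_xX'\le C(x+\nu)$. Hence $\sigma^2\kappa\le C\nu$, or equivalently $\kappa\sigma/\sqrt\varepsilon\le C$. Lemma 6 also gives $\kappa\ln(2/\sigma^2)\le C$. Since $\ln(2/\varepsilon)\le\ln(2/\sigma^2)+2\sigma/\sqrt\varepsilon$, we again have $\kappa G\le C$. Lemma 2(d) finishes the proof. ∎

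## 7 Sharp asymptotics for weak noise

Let $(\sigma,\varepsilon)\to(0,0)$ along a sequence. Then $\kappa\to0$. By Lemma 2, $\|\psi\|\to0$ in probability. By Lemma 4 and (14), $X\to0$ in $\mathbb P^\circ$-probability. We first relate $m$ to $\kappa$.

**Lemma 9.** *We have $m/\kappa\to2A/J$.*

*Proof.* We identify the circles of lengths $\bar T$ and $T$ by rescaling, since $\bar T\to T$. Fix $\eta>0$ and a Lipschitz function $F\ge0$ that vanishes for $\|\psi\|\le\eta$. By Lemma 2,

$$
\mathbb P(\|\psi\|>\eta)\le m+C\eta^{-2}\mathbb ED^2\le C_\eta\kappa .
$$

For bounded $t$, stationarity and (9) give

$$
\mathbb E|F(\psi(t))-F(\psi(0))|=2\,\mathbb E[F(\psi(0))-F(\psi(t))]^+=O(\sigma\kappa).
$$

Let $g$ be $Q$ or $|u_1-u_2|$, and let $\bar g$ be $q_0$ or $\omega$, respectively. For fixed $t_1$, it follows that

$$
\mathbb E[F(\psi)g]=\mathbb E\Big[F(\psi(0))\,\frac1T\int_{t_1}^{t_1+T}g\,dt\Big]+o(\kappa).
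$$

The event $|D|>\bar x$ has probability $o(\kappa)$. By Lemma 2(b,c), the other states with $\|\psi\|>\eta$ form a bounded set. Choose $t_1$ to exceed the mean times to the first switches from this set by at least one.

Uniformly over this set, (9) shows that $\theta_i(t)-\theta_i(0)-t\to0$ in probability, uniformly on $[0,t_1+T]$. For $t\ge t_1$, it follows that $(u_i,z_i)(t)$ approaches $(u^0,Z)(\theta_i(0)+t)$, except near the switching times. The time average therefore approaches $\bar g(\psi(0))$, and

$$
\mathbb E[F(\psi)g]=\mathbb E[F(\psi)\bar g(\psi)]+o(\kappa).
$$

Let $\beta$ be a Lipschitz cutoff that is $0$ for $\|\psi\|\le\eta$ and $1$ for $\|\psi\|\ge2\eta$. Apply the last identity to $(F,g)=(\beta,|u_1-u_2|)$ and to $(\beta\omega/q_0,Q)$. Lemma 1 then gives

$$
\mathbb E\big[\beta(\psi)|u_1-u_2|\big]=\frac\kappa T\int_0^T\frac{\beta\omega}{q_0}+o(\kappa).
$$

By (12), the left side differs from $m$ by at most $C\eta\kappa$. Let $\eta\to0$ and use (4). ∎

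To find $\kappa$, we divide the rounds into two groups. Set

$$
r=(\sigma^2+\varepsilon)\ln\frac1{\sigma^2+\varepsilon},\qquad p=\mathbb P^\circ(X\le r).
$$

Since $r/\varepsilon\le CG^3$, $\kappa\le C/G$ and $G\to\infty$, we have

$$
\kappa\ln(r/\varepsilon)\to0. \tag{22}
$$

By (18), $\mathbb P^\circ(r/L<X\le Lr)\to0$ for every $L>1$. By Lemma 3(d), $(\psi(U)-y)/(X+r)\to0$ in probability. Applying (15) at both ends of the round shows that the events $\{X\le r\}$ and $\{X'\le r\}$ differ by probability $o(1)$. Also $j'=-j$ with probability tending to one. Thus, for each type,

$$
\mathbb P^\circ(X\le r,\ j=\pm)=\tfrac12p+o(1),\qquad\mathbb P^\circ(X>r,\ j=\pm)=\tfrac12(1-p)+o(1). \tag{23}
$$

**Lemma 10.** *We have $1-p=(2\kappa/J)\ln(1/\varepsilon)+o(1)$.*

*Proof.* Take $F=1/(\|\psi\|+r)$. Lemma 1 and (22) give

$$
\mathbb E[FQ]=\frac{2\kappa}{\bar T}\ln(1/\varepsilon)+o(1).
$$

By the proof of Lemma 6, agreement states and rounds with $X>\bar x$ contribute $o(1)$. That proof also shows that $\mathbb E_x\int_0^SFQ\,dt$ is bounded for $x\le\bar x$. It therefore suffices to evaluate this expectation as $x\to0$.

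Take $\gamma=(\sigma^2/r)^{1/4}$. Both $\gamma$ and the right side of (20) tend to zero. On the event $M\le\gamma(x+r)$, we have $F=(1+o(1))/(y+r)$ and $S\le y+M\to0$. Both populations then stay within $o(1)$ of $a_j$, so $Q=J_j+o(1)$. By Lemma 3(c) and (15), $\mathbb E_xS=(1+o(1))y$. Hence

$$
\mathbb E_x\int_0^SFQ\,dt=J_j\frac y{y+r}+o(1).
$$

Finally, $y/(y+r)-\mathbf 1\{X>r\}\to0$ in probability. Equations (13) and (23) give $\mathbb E[FQ]=J(1-p)/\bar T+o(1)$. ∎

**Lemma 11.** *We have $H<\infty$ and $p=\sqrt\pi\,\sigma^2\kappa/(H\nu)+o(1)$.*

*Proof.* We may pass to subsequences. If $\sigma^2/\nu$ is bounded, both sides tend to zero, by (19), (22) and $H>0$. So assume that $\nu/\sigma^2\to0$ and $p\to p_0$. Recall that $\sigma^2\kappa\le C\nu$.

*Step 1: the smallest gaps are Gaussian.* By (18) and (22),

$$
\mathbb P^\circ(L\nu<X\le r)\le C/L+o(1).
$$

Thus $X/\nu$ is tight on $\{X\le r\}$. For $x=O(\nu)$, the tail bound in Lemma 3 gives $S/\nu\to0$ in probability. By (9), $e^{-U}\to\rho_j$ in probability. Hence $N(U)/\nu$ converges in law to a centered normal variable $\mathcal N_j$ of variance $(1-\rho_j^2)/2$, independent of the initial state.

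By (16), if $x/\nu\to b$, then

$$
(\hat X,X')/\nu\ \Rightarrow\ (\rho_jb,\ |\rho_jb+\mathcal N_j|).
$$

Every weak limit of the law of $(j,X/\nu)$, restricted to $\{X\le r\}$, is therefore invariant under $(j,b)\mapsto(-j,|\rho_jb+\mathcal N_j|)$. By (23), each type has mass $p_0/2$. Iterating the recursion shows that, within each type, $b$ is the absolute value of a centered normal variable of variance $1/2$. Its mean is $1/\sqrt\pi$.

*Step 2: one round at the scale $\sigma^2$.* Define the measure

$$
\mu_0=\frac1{2\sqrt\pi}\sum_j(1-\rho_j)\,\delta_{(-j,0)}.
$$

Let $f=\xi g$, where $g$ is either $\hat\ell$ or a compactly supported $C^1$ function on $\{\pm\}\times[0,\infty)$. We claim that, for fixed $K\ge1$,

$$
\frac{\sigma^2}\nu\,\mathbb E^\circ\big[f(j',X'/\sigma^2)-\mathcal Pf(j,X/\sigma^2);\,X\le K\sigma^2\big]\longrightarrow p_0\,\mu_0(g). \tag{24}
$$

The variable $(\sigma^2/\nu)[f(j',X'/\sigma^2)-f(j',\hat X/\sigma^2)]$ is bounded by $C_f\Delta/\nu$, so it is uniformly integrable. By Step 1, its mean on $\{X\le K\sigma^2\}$ tends to $p_0\mu_0(g)$. By Lemma 7, it remains to prove that

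$$
\sigma^2\big|\mathbb E_xf(j',\hat X/\sigma^2)-\mathcal Pf(j,x/\sigma^2)\big|=o(x)
$$

uniformly for $x\le K\sigma^2$.

Let $\mathcal E=\{S+M\le\sigma\}$. Lemma 3 gives $\mathbb P_x(\mathcal E^c)\le C_Kx\sigma^2$. By Cauchy–Schwarz, $\mathbb E_x[x+\phi\mathcal T;\mathcal E^c]\le C_Kx\sigma^2$, so we may discard $\mathcal E^c$.

On $\mathcal E$ there is no slip, and at time $S$ both phases are within $\sigma$ of the start of the new state. By (9), the conditional mean of $|e^{S-U}-\rho_j|$ given the history up to $S$ is uniformly $o(1)$. Since $\mathbb E_x|Y|\le Cx$, Lemma 3(c) yields

$$
\mathbb E_x\Big[\big|\hat X-\rho_j|x-\phi\mathcal T|\big|;\,\mathcal E\Big]=o(x).
$$

As $f$ is Lipschitz, (24) follows.

*Step 3: the limiting balance equation.* Define measures on $\{\pm\}\times[0,\infty)$ by

$$
\mu_{\sigma,\varepsilon}(g)=\nu^{-1}\,\mathbb E^\circ[X\,g(j,X/\sigma^2)].
$$

By Lemma 4, they give $\{\xi\le L\}$ mass at most $CL$ for $L\ge1$. Pass to a vague limit $\mu$.

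Let $g\ge0$ be $C^1$ with compact support, and put $f=\xi g$. By stationarity,

$$
\mu_{\sigma,\varepsilon}(g)=\frac{\sigma^2}\nu\,\mathbb E^\circ f(j',X'/\sigma^2).
$$

If $K$ is large and $K\sigma^2<x\le\bar x$, then $f(j',X'/\sigma^2)\ne0$ forces $|\psi(U)-y|\ge cx$. By Lemma 3(d), this has probability at most $C\sigma^2/x$. By (18) and (14), rounds with $X>K\sigma^2$ therefore contribute $O_g(1/K)+o(1)$.

Apply (24) to the other rounds. Then let $K\to\infty$, avoiding atoms of $\mu$. Since $\hat{\mathcal P}g$ is continuous, we obtain

$$
\mu=\mu\hat{\mathcal P}+p_0\mu_0. \tag{25}
$$

*Step 4: solving the balance equation.* Iterating (25) shows that

$$
\mu_\infty=\mu-\sum_{n\ge0}p_0\mu_0\hat{\mathcal P}^n
$$

is a nonnegative $\hat{\mathcal P}$-invariant measure. We show that it vanishes.

The kernel puts mass at $\xi=0$ only when started from $\xi=0$, and by (6) that mass is $\rho_j<1$. So $\mu_\infty$ has no mass at $\xi=0$. The measure $\lambda=\xi^{-1}\mu_\infty$ is then $\mathcal P$-invariant. For $L\ge1$ it satisfies

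$$
\int_{\xi\le L}\xi\,d\lambda\le CL,\qquad\int_{\xi>L}\xi^{-1}d\lambda\le C/L .
$$

Let $\beta$ be a smooth even cutoff, equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\beta_L=\beta(\ell/L)$. The mean and variance recorded before (7), with Taylor's formula, give $|\mathcal P\beta_L-\beta_L|\le C\xi/L^2$. When $\ell\ge4L$, Chebyshev's inequality gives the bound $C/\xi$. Hence

$$
\lambda(|\mathcal P\beta_L-\beta_L|)\le C/L .
$$

Recall the function $V_1=\min(\xi,\delta)$ from Section 6. For large $L$, the $\lambda$-integrable function $V_1\beta_L$ equals $V_1-\delta(1-\beta_L)$. Invariance therefore gives $\lambda(V_1-\mathcal PV_1)\le C/L$. The integrand is strictly positive and $L$ is arbitrary, so $\lambda=0$.

*Step 5: computing $\kappa$.* Divide (21) by $\nu$ and apply (24) with $g=\hat\ell$. Pass to the limit, and then let $K\to\infty$. By Step 4 and telescoping,

$$
\lim\frac{\sigma^2\kappa}{2\nu}=\mu(\hat{\mathcal P}\hat\ell-\hat\ell)+p_0\mu_0(\hat\ell)=\lim_{n\to\infty}p_0\,\mu_0(\hat{\mathcal P}^n\hat\ell).
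$$

The left side is finite. Along a sequence with $\sigma/\sqrt\varepsilon\gg\ln(1/\varepsilon)$, Theorem 1 and Lemma 10 give $p_0=1$, so $H<\infty$. For a general sequence, the right side is then $p_0H/(2\sqrt\pi)$, as required. ∎

*Proof of Theorem 2.* Lemma 11 and (7) give $0<B<\infty$. Adding the identities of Lemmas 10 and 11 gives

$$
1=\frac{2\kappa}J\Big[\ln\frac1\varepsilon+\sqrt{\frac\pi8}\,\frac JH\,\frac\sigma{\sqrt\varepsilon}\Big]+o(1).
$$

Lemma 9 converts this into the formula for $m$. ∎

## 8 Discussion

We have determined how closely partially shared weak noise can align two populations in the non-smooth model of up and down states. By Theorem 1, keeping the disagreement below a small level $\eta$ requires either $\varepsilon\le2e^{-c/\eta}$ or $\varepsilon\le C\eta^2\sigma^2$. Either condition is also sufficient, with different constants. Unless the unshared fraction is exponentially small, the amplitude $\sigma\sqrt\varepsilon$ of the independent noise must therefore be small compared with the *square* of the total amplitude.

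The order of the limits matters. If $\sigma\to0$ first, the disagreement falls only as $1/\ln(1/\varepsilon)$. For a smooth sensitivity function with minimal period $T$, the averaged density gives the much smaller order $\sqrt\varepsilon\ln(1/\varepsilon)$. The robustness found by McCleney and Kilpatrick for smooth firing rates is thus greatly weakened in their non-smooth limit. If instead $\sigma$ is small and fixed while $\varepsilon\to0$, the disagreement is of order $\sqrt\varepsilon/\sigma$. By Borell's inequality, no pair of identical, uncoupled, independently initialized systems with the same up-state fraction can improve on this dependence on $\varepsilon$.

Several questions remain. We have characterized $B$ by a monotone limit, but have not found a closed form. The proofs treat instantaneous switching and adaptation noise only. With a sigmoidal firing rate and a finite ratio of timescales, the jumps of $Z$ are smoothed, and we expect their width to enter as a third small scale alongside $\varepsilon$ and $\sigma^2$. It would also be useful to know how much direct coupling is needed to overcome the logarithmic bound.
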